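# Inexact calibration of sample structure in Mendelian randomization: a minimax lower bound and a sharp threshold for the proportion of null variants

Claude

*Autonomous unpublished manuscript*

## Abstract

The bivariate rerandomized inverse variance weighted (BRIVW) estimator corrects summary-data Mendelian randomization for the winner's curse and sample structure, but it takes the LD score regression intercepts to be exact. We determine how far any method can reduce this dependence. We use the Gaussian model with $p$ independent SNPs, proportional exposure and outcome standard errors, balanced pleiotropy and bounded average instrument strength. Suppose that the average strength is at least $\kappa$, the intercepts are accurate to within $\delta$, and at least a proportion $\pi_0$ of the SNPs have no effect on the exposure. Up to powers of $(1+1/\kappa)\log p$, the minimax root mean squared error is

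$$
\min\left\{1,\ \frac{\delta+p^{-1/2}}{\kappa},\ \frac{e^{\Lambda(\kappa)/\pi_0^2}}{\sqrt p}\right\},
\qquad
\Lambda(\kappa)=\frac{\pi\sqrt{1+2\kappa}}{2(1+\kappa)}\operatorname{arcosh}\Big(1+\frac1\kappa\Big).
$$

For fixed $\kappa$ and no calibration, uniformly consistent estimation is therefore possible if $\pi_0^2\log p$ tends to a limit above $2\Lambda(\kappa)$. We show that it is impossible if the limit is below $2\Lambda(\kappa)$. A closed-form estimator that uses neither $\kappa$ nor $\pi_0$ attains the rate.

*Keywords:* causal inference, Gauss–Hermite quadrature, Mendelian randomization, minimax lower bound, sample structure

## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome from the associations of many single nucleotide polymorphisms (SNPs) with both traits. When these associations come from genome-wide association study (GWAS) summary statistics, three sources of bias are common: weak instruments, selection of instruments on the same data, and sample structure such as overlap or residual stratification.

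The first two are well understood when the error covariance is known. With $p$ instruments of average strength $\kappa$, the debiased inverse variance weighted estimator is consistent if $\kappa\sqrt p\to\infty$ (Ye, Shao, and Kang 2021). Mikusheva and Sun (2022) showed that strength of this order is needed for consistent testing in linear instrumental variable models. Randomized selection followed by Rao–Blackwellization removes the winner's curse (Ma, Wang, and Wu 2023).

Corrections for the third usually start from the intercepts of linkage disequilibrium score regression (LDSC; Bulik-Sullivan et al. 2015). Examples are MR-APSS (Hu et al. 2022), MRlap (Mounier and Kutalik 2023) and the BRIVW estimator of Liu et al. (2026), which handles all three biases under the post-selection version of $\kappa\sqrt p\to\infty$. The theory for BRIVW treats the intercepts as known, and its authors ask for procedures that depend on them less.

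In principle the intercepts are unnecessary. An errors-in-variables slope is identified under unknown normal errors when the latent regressor is not normal (Reiersøl 1950), and it can then be estimated regularly at a fixed non-normal law (Spiegelman 1979; Bickel and Ritov 1987). SNPs with no effect on the exposure supply such non-normality, but for highly polygenic traits they may be a minority (Boyle, Li, and Pritchard 2017). The question is how many are needed.

The closest minimax results that we know of concern a Gaussian sequence with unknown variance and a null proportion bounded away from zero (Carpentier and Verzelen 2019; Wang, Chai, and Gao 2026). They use moment matching. So do the weak-signal bounds of Balanov, Bendory, and Edidin (2026), where a fixed order of expansion determines the rate. These results do not cover a vanishing null proportion, for which the relevant order grows with $p$.

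We solve this problem for Gaussian summary statistics with proportional standard errors. The critical null proportion is $\{2\Lambda(\kappa)/\log p\}^{1/2}$, with the explicit constant $\Lambda$ given above, when the strength is bounded and not polynomially small. We obtain it from a minimax rate that also accounts for inexact intercepts. The rate shows when the sensitivity of BRIVW to LDSC is unavoidable and when it can be reduced by a power of $p$. The main step determines, with the exact exponent, how close to normal a noisy distribution can be if its latent law has an atom of prescribed mass.

Section 2 sets up the model, and Section 3 describes the effect of miscalibration on BRIVW. Section 4 gives the lower bound, the estimator and the threshold. Section 5 evaluates the threshold, and Section 6 discusses limitations. Proofs are in the Supporting Information.

## 2 Notation and Assumptions

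Let $\hat\gamma_j$ and $\hat\Gamma_j$ be the associations of SNP $j$ with the exposure and the outcome. Let $\sigma_{\hat\gamma_j}$ and $\sigma_{\hat\Gamma_j}$ be their LDSC-calibrated standard errors. We assume that the ratio of these standard errors does not depend on $j$, and rescale the outcome so that it equals one. The statistics $X_j=\hat\gamma_j/\sigma_{\hat\gamma_j}$ and $Y_j=\hat\Gamma_j/\sigma_{\hat\Gamma_j}$ follow

$$
X_j=\mu_j+\xi_j,\qquad Y_j=\beta\mu_j+\alpha_j+\zeta_j,\qquad j=1,\dots,p,
$$

where $\beta$ is the causal effect and the $\mu_j$ are nonrandom. Fix $M\ge4$.

**Assumption 1.** The errors $(\xi_j,\zeta_j)$ are independent $\mathcal N(0,\Sigma)$, where $\Sigma=\begin{pmatrix}c_1&c_{12}\\c_{12}&c_2\end{pmatrix}$ has eigenvalues in $[1/M,M]$. The pleiotropic effects $\alpha_j$ are independent of one another and of the errors, with mean zero and variance at most $M$. Also $|\beta|\le M$.

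**Assumption 2.** A nonrandom $\tilde\rho$ with $|\tilde\rho|\le1-2/M$ is given. Each entry of $\Sigma$ is within $\delta$ of the corresponding entry of $\tilde\Sigma=\begin{pmatrix}1&\tilde\rho\\\tilde\rho&1\end{pmatrix}$, where $\delta\in[0,\infty]$ is known.

**Assumption 3.** At least $\pi_0p$ of the $\mu_j$ are zero, and

$$
\kappa\le\kappa_\mu:=\frac1{pc_1}\sum_{j=1}^p\mu_j^2\le M .
$$

Here $0\le\pi_0\le1-1/p$ and $0<\kappa\le M/4$.

**Remark.** Liu et al. (2026) work with $\delta=0$, while $\delta=\infty$ means that no calibration is available. Proportional standard errors arise when each GWAS has the same sample size at every SNP and the allele frequencies agree. Nothing is assumed about the nonzero $\mu_j$ beyond their sum of squares.

A parameter is *admissible* if it satisfies Assumptions 1–3. Define

$$
\mathcal R=\inf_{\hat\beta}\ \sup\ \{\mathbb E(\hat\beta-\beta)^2\}^{1/2},
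$$

where the supremum is over admissible parameters and estimators may be randomized. Write $\ell=\log p$, $L=(1+1/\kappa)\ell$ and

$$
\psi=\min\left\{1,\ \frac{\delta+p^{-1/2}}{\kappa},\ \frac{e^{\Lambda(\kappa)/\pi_0^2}}{\sqrt p}\right\},
\qquad
\Lambda(\kappa)=\frac{\pi\sqrt{1+2\kappa}}{2(1+\kappa)}\operatorname{arcosh}\Big(1+\frac1\kappa\Big).
$$

The last term of $\psi$ is infinite if $\pi_0=0$. The symbol $\phi_v$ denotes the $\mathcal N(0,v)$ density, and $\phi=\phi_1$. Positive constants $c,C,C_0,\epsilon_0,\epsilon_1$ depend only on $M$ unless stated otherwise, and $c,C$ may change between occurrences. Throughout, $p$ exceeds a constant depending on $M$.

## 3 Overview of the BRIVW Estimator

BRIVW selects SNP $j$ if $|X_j+Z_j|>\lambda$, where the $Z_j\sim\mathcal N(0,\eta^2)$ are generated independently. Let $I_j$ indicate selection, and put $q(x)=\Pr(|x+Z_j|>\lambda)$ and $f(x)=xq(x)-q'(x)$. The estimator can be written as

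$$
\hat\beta_{\rm BRIVW}=\frac{\sum_jI_j\{Y_jf(X_j)-\tilde\rho f'(X_j)\}/q(X_j)}{\sum_jI_j\{X_jf(X_j)-f'(X_j)\}/q(X_j)}.\tag{1}
$$

**Lemma 1.** *Suppose that Assumption 1 holds with $c_1=1$, that $\lambda\geq 0$ and $\eta>0$ are fixed, and that $\kappa_\mu\le M$ and $\kappa_\mu\sqrt p\to\infty$. Then*

$$
\hat\beta_{\rm BRIVW}-\beta=b_p\,\frac{c_{12}-\tilde\rho}{\kappa_\mu}\{1+o_p(1)\}+O_p\Big(\frac1{\kappa_\mu\sqrt p}\Big),
$$

*where $b_p$ is nonrandom, bounded and bounded away from zero.*

The proof is in Appendix A. Thus BRIVW has the error given by the second term of $\psi$, however many SNPs are null.

## 4 Methods

### 4.1 The lower bound

If the $\mu_j$ were normally distributed, a change in $\beta$ could be cancelled exactly by a change in $\Sigma$. We therefore need to know how nearly normal the $X_j$ can be when a proportion $\pi_0$ of the effects vanish. Put $s=\kappa/(1+\kappa)$. For a finite positive measure $G$, define

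$$
P_G(t)=\int\phi_{1-s}(t-\sqrt s\,x)\,G(dx).
$$

In particular, $P_G=\phi$ when $G$ is standard normal.

**Lemma 2.** *Let $0<\kappa\le2M$ and $0<\pi_0\le1$.*

*(i) If $G(\{0\})\ge\pi_0$ and $0\le z\le1$, then*

$$
\big\|\sqrt{P_G}-\sqrt{z\phi}\big\|_2\ge c\,\kappa^2\pi_0^3\,e^{-\Lambda(\kappa)/\pi_0^2}.
$$

*(ii) If $\pi_0^2/4\le\epsilon\le\epsilon_1$, there is a probability measure $G\ge\epsilon\,\phi(x)dx$ such that $G(\{0\})\ge(1-\epsilon)\pi_0$, $|\int x^2dG-1|\le\epsilon$, $\int x^4dG\le6$, and*

$$
\|P_G/\phi-1\|_{L^2(\phi)}\le C\kappa^{-3}\pi_0^{-1}e^{-\Lambda(\kappa)/\pi_0^2}.
$$

Appendix B proves both parts from one spectral decomposition. Part (i) adapts the Chebyshev–Markov–Stieltjes bound on the mass of an atom (Szegő 1975). Part (ii) uses a rescaled and reweighted Gauss–Hermite rule. Gauss quadrature was used to imitate a Gaussian input by Wu and Verdú (2010), and rescaled rules were used for Gaussian-kernel integration by Karvonen, Oates, and Girolami (2021). Here one particular scale makes the exponents in (i) and (ii) agree.

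**Theorem 1.** *Under Assumptions 1–3, every estimator satisfies $\sup\Pr(|\hat\beta-\beta|\ge t)\ge1/4$ for each of the following values of $t$:*

*(i) $t=L^{-C_0}\psi$;*

*(ii) provided that $\pi_0^2\le\epsilon\le\epsilon_0$ and $p\epsilon^2\pi_0\ge C$,*

$$
t=c\min\left\{\sqrt\epsilon,\ \frac\delta\kappa,\ \frac{\epsilon\pi_0\kappa^3}{\sqrt p}\,e^{(1-C\epsilon)\Lambda(\kappa)/\pi_0^2}\right\}.
$$

*The supremum may be restricted to parameters with $c_1=1$ and no pleiotropy. If $\tilde\rho=0$, it may also be restricted to $c_2=1$.*

The proof is in Appendix C. The bound covers every selection rule and every winner's curse correction. When $\tilde\rho=0$, it holds even if the error correlation is the only uncertain part of $\Sigma$.

### 4.2 An estimator that attains the bound

Put $e_j=Y_j-\beta X_j$ and $\theta=c_{12}-\beta c_1$. Stein's identity gives

$$
\mathbb E\{e_jg(X_j)\}=\theta\,\mathbb E g'(X_j)\tag{2}
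$$

for smooth $g$ such that $g$ and $g'$ have polynomial growth. Equivalently, the regression of $Y$ on $X$ at a randomly chosen SNP is $\beta x$ minus $\theta$ times the log-derivative of the density of $X$. This is a form of Tweedie's formula (Efron 2011). As in Spiegelman (1979) and Bickel and Ritov (1987), we use the curvature of this regression to separate $\beta$ from $\theta$.

Let $K=\phi_{1/\ell}$ and $I=[-\ell,\ell]$. For $x\in I$, set $\hat P(x)=p^{-1}\sum_jK(X_j-x)$ and

$$
(A,B,F)(x)=\frac1p\sum_j\big(Y_jK(X_j-x),\ X_jK(X_j-x),\ K'(X_j-x)\big).
$$

Adjoin two points to $I$, one for the second moments and one for the calibration:

$$
(A,B,F)(\circ)=\Big(\frac1p\sum_jX_jY_j,\ \frac1p\sum_jX_j^2,\ 1\Big),\qquad(A,B,F)(*)=(\tilde\rho,1,1).
$$

On this enlarged set, use the Hilbert seminorm

$$
\|g\|_w^2=\int_I\frac{g(x)^2}{\hat P(x)+\ell^2/p}\,dx+g(\circ)^2+\frac{g(*)^2}{1+p\delta^2}.
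$$

Let $B^\perp=B-F\langle B,F\rangle_w/\|F\|_w^2$. The *score-adjusted* estimator is the coefficient of $B$ in the regression of $A$ on $B$ and $F$:

$$
\hat\beta_{\rm SA}=\frac{\langle A,B^\perp\rangle_w}{\|B^\perp\|_w^2},
$$

truncated to $[-M,M]$ and set to zero if the denominator vanishes. It does not use $\kappa$ or $\pi_0$, and it does not use $\tilde\rho$ when $\delta=\infty$.

**Theorem 2.** *Under Assumptions 1–3, uniformly over admissible parameters,*

$$
\{\mathbb E(\hat\beta_{\rm SA}-\beta)^2\}^{1/2}\le L^{C_0}\psi,
\qquad
\Pr\left\{|\hat\beta_{\rm SA}-\beta|>\frac{\ell^{3/2}}{\sqrt p\,\|B^\perp\|_w}\right\}\le\frac C{\sqrt\ell}.
$$

The proof is in Appendix D. The second statement gives a conservative confidence interval that is valid for every $\pi_0$.

### 4.3 The threshold

Theorems 1 and 2 give, after enlarging $C_0$,

$$
L^{-C_0}\psi\le\mathcal R\le L^{C_0}\psi.\tag{3}
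$$

The gap is a power of $\log p$ for fixed $\kappa$, and is $p^{o(1)}$ whenever $\kappa=p^{-o(1)}$.

**Corollary 1.** *Under Assumptions 1–3, let $\kappa=p^{-o(1)}$ and $\pi_0^2\log p/\{2\Lambda(\kappa)\}\to a\in[0,\infty]$.*

*(i) Suppose that $\delta/\kappa$ is bounded away from zero. If $a<1$, no estimator is uniformly consistent. If $a>1$, then $\mathcal R=p^{-(1-1/a)/2+o(1)}$.*

*(ii) If $\delta=p^{-\gamma}$ with $0<\gamma<1/2$, then $\mathcal R=p^{-\max\{\gamma,\,(1-1/a)/2\}+o(1)}$.*

In the setting of (ii) with $c_1=1$, Lemma 1 shows that the worst-case error of BRIVW is $p^{-\gamma+o(1)}$ in probability. This exponent cannot be improved if $a\le1/(1-2\gamma)$. For larger $a$, the score-adjusted estimator improves on it by a power of $p$.

The next result concerns the weak-instrument condition. With exact calibration, BRIVW tolerates $\kappa=p^{-\gamma}$ for all $\gamma<1/2$. Without calibration, the exponent $1/2$ falls to about $\pi_0^2/\pi$.

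**Corollary 2.** *Under Assumptions 1–3, let $\delta=\infty$ and $\kappa=p^{-\gamma}$ with $\gamma>0$, and let $\pi_0>0$ be fixed and sufficiently small. Uniformly consistent estimation is possible if $\gamma<\pi_0^2/(\pi+C\pi_0^2)$, and is impossible if $\gamma>\pi_0^2/(\pi-C\pi_0^2)$.*

Appendix E proves both corollaries.

## 5 Numerical Illustration

Table 1 evaluates the critical proportion at $p=200{,}000$, the number of SNPs in the simulations of Liu et al. (2026). Their main design has $\kappa=0.1$ and $\pi_0=0.98$.

**Table 1.** First-order critical null proportion at $p=200{,}000$.

| $\kappa$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $\Lambda(\kappa)$ | 4.83 | 2.61 | 1.79 | 1.13 | 0.54 |
| $\{2\Lambda(\kappa)/\log p\}^{1/2}$ | 0.89 | 0.65 | 0.54 | 0.43 | 0.30 |

These are values of an asymptotic formula. The logarithmic factors in (3) are not negligible at this $p$, so the entries are only indicative. They suggest that the required proportion is substantial at GWAS scale, although it tends to zero.

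## 6 Discussion

We have shown, in the model of Section 2, when null SNPs can stand in for an external estimate of sample structure. For bounded strength $\kappa=p^{-o(1)}$, they cannot do so below the critical proportion, and a calibration error of order $\kappa$ then rules out uniform consistency for every method. Above it, the summary statistics alone give a polynomial rate with a known exponent.

The analysis has several limitations. First, Theorem 2 needs proportional standard errors and exactly null SNPs. Theorem 1 is proved in a submodel of Liu et al. (2026), so it also bounds the worst-case risk in their more general setting. Second, LDSC enters only through its accuracy $\delta$. We make no claim about the accuracy attainable from LD scores or other additional data. Third, for polynomially small $\kappa$ the gap in (3) is itself polynomial. Finally, we have not derived a limiting distribution for $\hat\beta_{\rm SA}$ or studied it by simulation.

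---

# Supporting Information

## Appendix A. Proof of Lemma 1

Constants in this appendix may depend on $\lambda$ and $\eta$. Put $d=q'/q$. The Rao–Blackwellized estimates of Liu et al. (2026) are $X_j-d(X_j)$ and $Y_j-\tilde\rho\,d(X_j)$. Their variance and covariance corrections are $1-d'(X_j)$ and $\tilde\rho\{1-d'(X_j)\}$. Since $f/q=x-d$ and $f'/q=d(x-d)+1-d'$, substitution gives (1).

Let $Q(\mu_j)=\mathbb Eq(X_j)$. It is at least $q(0)>0$ and is nondecreasing in $|\mu_j|$. Stein's identity gives $\mathbb Ef(X_j)=\mu_jQ(\mu_j)$, and hence

$$
\mathbb Ef'(X_j)=Q(\mu_j)+\mu_jQ'(\mu_j)\in[q(0),C].
$$

The denominator of (1) therefore has mean $\sum_j\mu_j^2Q(\mu_j)\asymp p\kappa_\mu$. By (2), the numerator minus $\beta$ times the denominator has mean $(c_{12}-\tilde\rho)\sum_j\mathbb Ef'(X_j)$.

Both quantities have variance $O(p)$. To see this, note that $f/q-x$ and $f'/q$ are bounded, $\mathbb E\{(1-I_j)X_j^4\}\le C$, and $\operatorname{Var}(X_j^2)\le C(1+\mu_j^2)$. Chebyshev's inequality completes the proof. ∎

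## Appendix B. Proof of Lemma 2

### B.1 A spectral decomposition

Put $\omega=(1-s^2)^{1/4}$ and $r=s/(1+\omega^2)$. Then

$$
s=\frac{2r}{1+r^2},\qquad\omega^2=\frac{1-r^2}{1+r^2},\qquad\Lambda(\kappa)=\frac\pi2\,\omega^2\log\frac1r .
$$

For $\kappa\le2M$ we have $c\le\omega\le1$ and $c\kappa\le r\le s\le1-c$. The function $\Lambda$ is decreasing, and

$$
c\le\Lambda\le\frac\pi2\log\frac2s,\qquad
\left|\frac{d\log\Lambda}{d\log s}\right|=\frac{s^2}{1-s^2}+\frac1{\omega^2\log(1/r)}\le C.\tag{B1}
$$

Let $n_t$ be the $\mathcal N(\sqrt s\,t,1-s)$ density. Bayes' formula gives

$$
\frac{P_G(t)}{\phi(t)}=\int\frac{n_t(x)}{\phi(x)}\,G(dx).\tag{B2}
$$

The kernel $J(x,y)=\int n_t(x)n_t(y)\phi(t)\,dt$ is the standard bivariate normal density with correlation $s$.

Let $h_j$ be the Hermite polynomials orthonormal under $\phi$. The functions

$$
H_j(x)=(\pi\omega^2)^{-1/4}h_j(\sqrt2x/\omega)\,e^{-x^2/(2\omega^2)}
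$$

are orthonormal in $L^2(dx)$. Mehler's formula states that

$$
\sum_{j\ge0}r^jH_j(x)H_j(y)=\frac1{\omega\sqrt{\pi(1-r^2)}}\exp\left\{-\frac{(1+r^2)(x^2+y^2)-4rxy}{2\omega^2(1-r^2)}\right\}.
$$

Comparison with the bivariate normal density yields

$$
J(x,y)=\frac{\sqrt{1+r^2}}{2\sqrt\pi}\sum_{j\ge0}r^jH_j(x)H_j(y).\tag{B3}
$$

We use the bound $\|H_j\|_\infty\le(\pi\omega^2)^{-1/4}$ (Indritz 1961). Since $\int x^2H_j^2=\omega^2(j+1/2)$, the Cauchy–Schwarz inequality also gives $\|H_j\|_1\le C\sqrt{j+1}$.

Finally, $h_{2i}(0)^2=(2i-1)!!/(2i)!!$ and $h_{2i+1}(0)=0$. Wallis' inequalities give

$$
w_k:=\Big\{\sum_{j\le2k}h_j(0)^2\Big\}^{-1}=\frac{(2k)!!}{(2k+1)!!},\qquad
\frac\pi{2(2k+2)}<w_k^2<\frac\pi{2(2k+1)}.\tag{B4}
$$

Set $n=\pi\omega^2/(2\pi_0^2)$, so that $r^n=e^{-\Lambda(\kappa)/\pi_0^2}$.

### B.2 Proof of part (i)

Take $k=\lceil n/2\rceil$. By (B4), $\omega w_k\le\pi_0\sqrt{n/(n+1)}$. Since $n+1\le3/\pi_0^2$,

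$$
\pi_0-\omega w_k\ge\pi_0^3/6 .
$$

The polynomial $D_k=w_k\sum_{j\le2k}h_j(0)h_j$ satisfies $D_k(0)=1$ and $\int D_k^2\phi=w_k$. Define

$$
\Psi(x)=D_k(x/\omega)^2\phi(x/\omega).
$$

Then $\Psi\ge0$, $\Psi(0)=\phi(0)$ and $\int\Psi=\omega w_k$. Moreover, $\Psi$ lies in the span of $H_0,\dots,H_{4k}$, so $\|\Psi\|_\infty\le C\sqrt k\,\|\Psi\|_2$. Combining this with $\|\Psi\|_2^2\le\|\Psi\|_\infty\|\Psi\|_1$ gives $\|\Psi\|_2\le C\sqrt k\,w_k\le C$.

By (B3), there is a $g$ in the same span such that $\int J(x,y)g(y)\,dy=\Psi(x)$ and $\|g\|_2\le Cr^{-4k}$. Put $T(t)=\int g(x)n_t(x)\,dx$. Then

$$
\|T\|_\infty\le C\|g\|_2\le Cr^{-4k},\qquad\int T^2\phi=\int g\Psi\le Cr^{-4k}.
$$

By (B2),

$$
\int TP_G=\int\frac\Psi\phi\,dG\ge\pi_0,\qquad\int T\phi=\omega w_k .
$$

Write $U=\sqrt{P_G}-\sqrt{z\phi}$, so that $P_G-z\phi=U^2+2U\sqrt{z\phi}$. Since $z\le1$,

$$
\frac{\pi_0^3}6\le\int T(P_G-z\phi)\le C\big(r^{-2k}\|U\|_2\big)^2+Cr^{-2k}\|U\|_2 .
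$$

Thus $\|U\|_2\ge c\pi_0^3r^{2k}\ge c\pi_0^3r^{n+2}$, which proves (i). ∎

### B.3 Proof of part (ii)

Here $n\ge c/\epsilon$. Choose an odd $m=2k+1$ with $n-3<m\le n-1$. Let $u_i$ and $W_i$ be the nodes and weights of the $m$-point Gauss rule for $\phi$. We use the following standard facts (Szegő 1975):

- The rule is exact through degree $2m-1$.
- Its weight at the node zero is $w_k$.
- Its nodes satisfy $|u_i|\le2\sqrt m$.
- Each of its even moments is at most the corresponding normal moment, by the error formula for Gauss quadrature.

The last fact shows that the rule does not overestimate the integral of any power series in $u^2$ with nonnegative coefficients. In particular,

$$
\sum_iW_ie^{u_i^2/2}\le e^2\sum_iW_ie^{(1-1/m)u_i^2/2}\le e^2\sqrt m.\tag{B5}
$$

Let $G_0$ place mass $\omega W_i\phi(\omega u_i)/\phi(u_i)$ at $\omega u_i$. Since $\omega\le1$, the same fact gives $G_0(\mathbb R)\le1$ and $\int x^4dG_0\le3$. By (B4), $G_0(\{0\})=\omega w_k\ge\pi_0$.

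Consider the signed measure $\nu(dx)=G_0(dx)/\phi(x)-dx$. By (B2) and (B3),

$$
\|P_{G_0}/\phi-1\|_{L^2(\phi)}^2=\iint J\,d\nu\,d\nu=\frac{\sqrt{1+r^2}}{2\sqrt\pi}\sum_jr^j\Big(\int H_j\,d\nu\Big)^2 .
$$

The bounds on $\|H_j\|_\infty$ and $\|H_j\|_1$ justify the interchange. Now

$$
\int H_j\,d\nu=\omega\left\{\sum_iW_i\frac{H_j(\omega u_i)}{\phi(u_i)}-\int H_j(\omega u)\,du\right\}.
$$

The ratio $H_j(\omega u)/\phi(u)$ is a polynomial of degree $j$, so this expression vanishes for $j<2m$. For $j\ge2m$, its absolute value is at most $C\sqrt j$ by (B5). Therefore

$$
\|P_{G_0}/\phi-1\|_{L^2(\phi)}\le C\sqrt m\,r^m\le C\pi_0^{-1}r^{n-3}.
$$

Set

$$
G=(1-\epsilon)G_0+\{1-(1-\epsilon)G_0(\mathbb R)\}\phi(x)\,dx.
$$

Then $P_G/\phi-1$ is $1-\epsilon$ times the centered version of $P_{G_0}/\phi$, so it obeys the same bound.

Only the second moment remains to be checked. With $g_j=\int h_j\,dG$, Mehler's formula and Parseval's identity give

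$$
\|P_G/\phi-1\|_{L^2(\phi)}^2=\sum_{j\ge1}s^jg_j^2.\tag{B6}
$$

Hence $|\int x^2dG-1|=\sqrt2\,|g_2|\le C\sqrt m\,r^{m-1}$. This is at most $\epsilon$ for small $\epsilon_1$, because $m\ge c/\epsilon$ and $r\le1-c$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Proof of part (ii)

First let $\tilde\rho=0$. Put

$$
v=(1+3\epsilon)\kappa,\qquad s'=\frac{(1+2\epsilon)v}{1+v},\qquad\kappa'=\frac{s'}{1-s'}.
$$

For small $\epsilon_0$, we have $\kappa'\le2M$. Apply Lemma 2(ii) with strength $\kappa'$ and null proportion $(1+3\epsilon)\pi_0$. By (B1) and (B6), the resulting $G$ satisfies

$$
\chi:=\Big(\sum_{j\ge1}s'^{\,j}g_j^2\Big)^{1/2}\le C\kappa^{-3}\pi_0^{-1}e^{-(1-C\epsilon)\Lambda(\kappa)/\pi_0^2}.\tag{C1}
$$

Draw $\mu_j=\sqrt v\,U_j$ with independent $U_j\sim G$. Then $\Pr(\mu_j=0)\ge(1+\epsilon)\pi_0$, $(1+\epsilon)\kappa\le\mathbb E\mu_j^2\le2\kappa$, and $\mathbb E\mu_j^4\le6v^2$. By Chebyshev's inequality, Assumption 3 with $c_1=1$ fails with probability at most $C/(p\epsilon^2\pi_0)$. This is at most $1/8$ if the constant in the hypothesis is large enough.

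For $0<b\le c\min(\sqrt\epsilon,\delta/\kappa)$, consider the two hypotheses

$$
\beta=\pm b,\qquad\alpha_j=0,\qquad\Sigma=\begin{pmatrix}1&\mp vb\\\mp vb&1\end{pmatrix}.
$$

Both satisfy Assumptions 1 and 2. Let $Q_\pm$ be the marginal law of $(X_j/\sqrt{1+v},\,Y_j/\sqrt{1+vb^2})$. It is the law of $U_ja_\pm+\mathcal N(0,I-a_\pm a_\pm^\top)$, where

$$
a_\pm=\Big(\sqrt{v/(1+v)},\ \pm b\sqrt{v/(1+vb^2)}\Big)^\top .
$$

Thus $Q_\pm$ is normal except in one direction. We compare the two laws by the correlation calculation used for such distributions by Diakonikolas, Kane, and Stewart (2017).

The density of $Q_\pm$ relative to $\mathcal N(0,I)$ is

$$
R_\pm(u)=\sum_{j\ge0}g_j|a_\pm|^jh_j(u^\top a_\pm/|a_\pm|).
$$

It is at least $\epsilon$ because $G\ge\epsilon\phi(x)dx$. Put $x=|a_+|^2=|a_-|^2$ and $y=a_+^\top a_-$. Orthogonality of Hermite polynomials gives

$$
\|R_+-R_-\|^2_{L^2(\mathcal N(0,I))}=2\sum_{j\ge1}g_j^2(x^j-y^j).
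$$

Our restriction on $b$ ensures that $0\le y\le x\le(1-\epsilon/2)s'$ and $(x-y)/x\le Cb^2$. Consequently,

$$
x^j-y^j\le Cb^2jx^j\le Cb^2s'^{\,j}/\epsilon .
$$

Since $R_-\ge\epsilon$, the chi-square divergence of $Q_+$ from $Q_-$ is at most $Cb^2\chi^2/\epsilon^2$.

Take $b$ to be a small constant times the minimum in part (ii). By (C1), the divergence is then at most $1/(8p)$. Pinsker's inequality bounds the total variation distance between $Q_+^{\otimes p}$ and $Q_-^{\otimes p}$ by $1/4$. Under one of the two hypotheses, any estimator therefore has error at least $b$ with probability at least $3/8$. Removing the event on which Assumption 3 fails leaves probability at least $1/4$, so some admissible $\mu$ has this error probability.

For general $\tilde\rho$, replace $Y_j$ by $\tilde\rho X_j+\sqrt{1-\tilde\rho^2}\,Y_j$. This invertible map preserves the divergence and $c_1=1$. The effects become $\tilde\rho\pm b\sqrt{1-\tilde\rho^2}$, and each entry of $\Sigma-\tilde\Sigma$ is at most $vb$ in absolute value. The same conclusion follows with a smaller $c$. ∎

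### C.2 Proof of part (i)

Take $\mu=(\sqrt{p\kappa},0,\dots,0)$, $\Sigma=\tilde\Sigma$, no pleiotropy, and $\beta\in\{0,c/\sqrt p\}$. The Kullback–Leibler divergence is at most $1/8$ for small $c$. Hence the conclusion holds with $t=c/\sqrt p$. This proves (i) if $\delta\le p^{-1/2}$, because then $\psi\le2L/\sqrt p$.

Otherwise, put $\pi_1^2=\max\{\pi_0^2,\Lambda(\kappa)/\ell\}$. Replacing $\pi_0$ by $\pi_1$ does not change $\psi$. If $\pi_1^2>\epsilon_0$, then (B1) gives $\psi\le e^{\Lambda(\kappa)/\epsilon_0}/\sqrt p\le L^C/\sqrt p$, and the preceding bound again suffices.

If $\pi_1^2\le\epsilon_0$, apply part (ii) to the smaller class with null proportion $\pi_1$, taking $\epsilon=\pi_1^2$. Its hypothesis holds because $\pi_1^2\ge c/\ell$. The factors $\pi_1$, $\kappa$ and $e^{-C\Lambda(\kappa)}$ are each at least $L^{-C}$, which proves (i). ∎

## Appendix D. Proof of Theorem 2

Let $P=\mathbb E\hat P$, and let $\|\cdot\|$ be the seminorm $\|\cdot\|_w$ with $P$ in place of $\hat P$. Put $\bar B=\mathbb EB$ and $\bar F=\mathbb EF$, except that $\bar B(*)=c_1$. Define

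$$
N=A-\beta B-\theta F,\qquad\Delta=\min\Big\{1,\ \inf_u\|\bar B-u\bar F\|\Big\}.
$$

### D.1 Stochastic error

By (2), $N$ has mean zero on $I$ and at $\circ$. Also $|N(*)|\le(1+M)\delta$.

We have $K^2\le\sqrt\ell\,K$, $K'^2\le C\ell^{3/2}K$ and $\mathbb E(e_j^2\mid\xi_j)\le C(1+\xi_j^2)$. Split the last bound at $\xi_j^2=C\ell$, with $C$ so large that the upper part has mean at most $1/p$. For $x\in I$, this gives

$$
\operatorname{Var}N(x)+\operatorname{Var}F(x)+\operatorname{Var}\hat P(x)\le C\ell^{3/2}\{P(x)+\ell^2/p\}/p .
$$

In fact $\operatorname{Var}\hat P(x)\le\sqrt\ell\,P(x)/p$, and $B(x)=x\hat P(x)-F(x)/\ell$. The variances at $\circ$ are at most $C/p$. Hence

$$
\mathbb E\|N\|^2\le\frac{C\ell^{5/2}}p,\qquad
\mathbb E\|B-\bar B\|^2+\mathbb E\|F-\bar F\|^2\le\frac{C\ell^{7/2}}p.\tag{D1}
$$

At each $x$, Bernstein's inequality gives $|\hat P-P|\le P/4+C\ell^{3/2}/p$ with probability at least $1-2p^{-4}$. Both functions are $\ell$-Lipschitz. A union bound over a grid of spacing $p^{-2}$ shows that, with probability at least $1-1/p$,

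$$
|\hat P-P|\le(P+\ell^2/p)/2\quad\text{on }I.
$$

On this event the two seminorms agree within a factor $\sqrt2$. Least squares gives

$$
|\hat\beta_{\rm SA}-\beta|\le\|N\|_w/\|B^\perp\|_w .
$$

Together with (D1) and Markov's inequality, this proves the second claim of the theorem.

The coordinate $\circ$ shows that $\|\bar B-u\bar F\|\ge|c_1(1+\kappa_\mu)-u|$. Hence $\|\bar B-u\bar F\|\ge c(1+|u|)\Delta$ for all $u$. On the event above, it follows that

$$
\|B^\perp\|_w=\min_u\|B-uF\|_w\ge c\Delta
$$

unless $\|B-\bar B\|+\|F-\bar F\|$ exceeds a small constant times $\Delta$. By (D1), that exception has probability at most $C\ell^{7/2}/(p\Delta^2)$. The error never exceeds $2M$, so

$$
\mathbb E(\hat\beta_{\rm SA}-\beta)^2\le\frac{C\ell^{7/2}}{p\Delta^2}.\tag{D2}
$$

### D.2 Identification strength

If $\psi$ exceeds a fixed negative power of $L$, the first claim follows from truncation. We may therefore assume that $\psi\le L^{-C_1}$, where $C_1$ is a large constant chosen below. By (D2), it suffices to prove

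$$
\Delta\ge\frac{L^{-C}}{\sqrt p\,\psi}.\tag{D3}
$$

Note that $\sqrt p\,\psi\ge c$. Write $u=c_1+v$, $\tau^2=c_1+1/\ell$ and $\sigma^2=\tau^2+v$. Then $P=G_\mu*\phi_{\tau^2}$, where $G_\mu$ is the empirical law of the $\mu_j$. Moreover,

$$
\bar B-u\bar F=
\begin{cases}
xP(x)+\sigma^2P'(x)&\text{on }I,\\
c_1\kappa_\mu-v&\text{at }\circ,\\
-v&\text{at }*.
\end{cases}
$$

The last two coordinates give $\Delta\ge c\kappa/(1+\delta\sqrt p)$. This proves (D3) if the second term of $\psi$ is the smallest.

Now suppose that the third term is the smallest. Then $\Lambda(\kappa)/\pi_0^2\le\ell$, and so $\pi_0^2\ge c/\ell$. If $|v-c_1\kappa_\mu|>c_1\kappa_\mu/\ell$, the coordinate $\circ$ gives $\|\bar B-u\bar F\|\ge c/L$, which is enough. For every other $v$,

$$
(1-C/\ell)\kappa\le v/\tau^2\le2M,\qquad c\le\sigma^2\le C.\tag{D4}
$$

Fix such a $v$, and put $S=\|\bar B-u\bar F\|^2+\ell^5/p$. We bound a Hellinger distance by $S$ in three steps.

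*Step 1: removing the regularization.* Jensen's inequality under the posterior law of $\mu$ gives the bound of Jiang and Zhang (2009),

$$
\exp\Big\{\frac{\tau^2}2\Big(\frac{P'}P\Big)^2\Big\}\le\frac1{\sqrt{2\pi}\,\tau P}.
$$

At points of $I$ where $P<\ell^2/p$, it implies

$$
(xP+\sigma^2P')^2/P\le CP\{\ell^2+\log(C/P)\}\le C\ell^4/p.
$$

At all other points, $1/P\le2/(P+\ell^2/p)$. Therefore

$$
\int_I\frac{(xP+\sigma^2P')^2}P\,dx\le CS.
$$

*Step 2: a Poincaré inequality.* The law $\mathcal N(0,\sigma^2)$ conditioned on an interval satisfies $\operatorname{Var}(g)\le\sigma^2\mathbb E g'^2$ (Brascamp and Lieb 1976). Apply this on $I$ to $g=\sqrt{P/\phi_{\sigma^2}}$, for which

$$
g'^2\phi_{\sigma^2}=\frac{(xP+\sigma^2P')^2}{4\sigma^4P}.
$$

The conditional mean $\bar g$ satisfies $\bar g^2\le1/\int_I\phi_{\sigma^2}\le1+1/p$. With $z=\min(\bar g^2,1)$, we obtain

$$
\int_I\big(\sqrt P-\sqrt{z\phi_{\sigma^2}}\big)^2\le CS.\tag{D5}
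$$

*Step 3: discarding large effects.* Let $G^\circ$ be the restriction of $G_\mu$ to $[-\ell/2,\ell/2]$, and put $P^\circ=G^\circ*\phi_{\tau^2}\le P$. We compare $P^\circ$ with $z\phi_{\sigma^2}$ on three regions.

- On $|x|\le\ell/4$, we have $(\sqrt P-\sqrt{P^\circ})^2\le P-P^\circ$, whose integral over this region is at most $1/p$.
- On $\ell/4<|x|\le\ell$, we have
$$(\sqrt{P^\circ}-\sqrt{z\phi_{\sigma^2}})^2\le P+\phi_{\sigma^2}\le2(\sqrt P-\sqrt{z\phi_{\sigma^2}})^2+3\phi_{\sigma^2},$$
and $\phi_{\sigma^2}$ has mass at most $1/p$ there.
- On $|x|>\ell$, both $P^\circ$ and $\phi_{\sigma^2}$ have mass at most $1/p$.

Together with (D5), these bounds give $\|\sqrt{P^\circ}-\sqrt{z\phi_{\sigma^2}}\|_2^2\le CS$.

The measure $G^\circ$ has an atom of mass at least $\pi_0$ at zero. Rescale $x$ by $\sigma$ and $\mu$ by $\sqrt v$, and apply Lemma 2(i) with strength $v/\tau^2$. By (B1) and (D4),

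$$
\Lambda(v/\tau^2)/\pi_0^2\le(1+C/\ell)\Lambda(\kappa)/\pi_0^2\le\Lambda(\kappa)/\pi_0^2+C.
$$

Hence, for a constant $C_2$ that does not depend on $C_1$,

$$
\sqrt S\ge L^{-C_2}e^{-\Lambda(\kappa)/\pi_0^2}=\frac{L^{-C_2}}{\sqrt p\,\psi}.
$$

Choose $C_1=C_2+3$. Then $S\ge\ell^6/p$, so $\|\bar B-u\bar F\|^2\ge S/2$. This proves (D3) and the theorem. ∎

## Appendix E. Proofs of the corollaries

For Corollary 1, we have $L=p^{o(1)}$. With $a_p=\pi_0^2\ell/\{2\Lambda(\kappa)\}$, we also have $e^{\Lambda(\kappa)/\pi_0^2}=p^{1/(2a_p)}$. Both rate statements follow from (3).

Suppose that $a<1$ and $\delta/\kappa$ is bounded away from zero. Increasing $\pi_0$ only shrinks the class, so we may assume $a>0$. Then $c/\ell\le\pi_0^2\to0$. Apply Theorem 1(ii) with a fixed $\epsilon$ such that $1-C\epsilon>a$. The third term of its minimum diverges, so $t$ is bounded away from zero.

For Corollary 2, we have $\Lambda(\kappa)=(\pi\gamma/2)\ell+O(1)$ and $L=p^{\gamma+o(1)}$. Theorem 2 gives consistency when $\gamma(\pi/\pi_0^2+2C_0)<1$. Theorem 1(ii), with $\epsilon=\pi_0^2$, rules it out when $\gamma(\pi/\pi_0^2-C\pi-6)>1$. ∎
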